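# LEAST WEIGHTED SQUARES SLOPES UNDER ASYMMETRIC ERRORS: A CLASSIFICATION OF THE WEIGHTS

Claude

*Autonomous unpublished manuscript*

We determine which weight functions of bounded variation give consistent least weighted squares slopes when an intercept is fitted and the errors need not be symmetric. The errors are i.i.d. and independent of the regressors, with finite variance and a density supported on the line or a half-line. The slopes are consistent at all strictly unimodal error densities if and only if the weight function is nondecreasing up to its trimming point. Among the usual nonincreasing weights, this leaves only least trimmed squares and least squares. At strictly log-concave densities every weight function works, and at arbitrary densities only the nondecreasing ones do. For Gaussian regressors and an $\varepsilon$-contaminated smooth symmetric unimodal error law, the largest slope bias has order $\varepsilon$ for least trimmed squares. For smooth nonincreasing weights with trimming it has order $\varepsilon^2$. We compute the constant in the latter case and find its infimum over the weights.

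Keywords: least weighted squares, least trimmed squares, asymmetric errors, consistency, unimodality, maximum bias

AMS Subject Classification: 62F35, 62J05

## 1. INTRODUCTION

Suppose that we observe

$$Y_i=X_i^T\beta_0+Z_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the pairs $(X_i,Z_i)\in\mathbb R^p\times\mathbb R$ are i.i.d. and $Z_i$ is independent of $X_i$. The vector $\beta_0$ contains the slopes only. The intercept is absorbed in $Z_i$ and is always fitted. Let $r^2_{(1)}(t,\beta)\le\dots\le r^2_{(n)}(t,\beta)$ be the ordered values of $(Y_i-t-X_i^T\beta)^2$. For a weight function $w\ge0$ on $[0,1]$, a *least weighted squares* (LWS) estimator is any

$$(\hat t_n,\hat\beta_n)\in\arg\min_{t,\beta}\ \frac1n\sum_{h=1}^n w\Big(\frac{h-1}{n}\Big)r^2_{(h)}(t,\beta). \tag{1.2}$$

The definition is due to Víšek [10]. The choice $w(u)=I\{u<\alpha\}$ gives Rousseeuw's *least trimmed squares* (LTS) [9].

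Mašíček [7] showed that, at a symmetric unimodal error density, LWS has the influence function of a certain M-estimator, and he derived optimal weights from this correspondence. The assumption on the errors is used there to identify a location. One expects the slopes not to need it, because for M-estimators asymmetry affects only the intercept (Carroll and Welsh [1]). Indeed, for every loss $\rho$,

$$\mathsf E\rho(Z_1-t-X_1^Tb)\ \ge\ \inf_c\,\mathsf E\rho(Z_1-c), \tag{1.3}$$

so a wrong slope never fits the population better than the true one.

Which weight functions share this property? We show that the answer separates LTS from the weights proposed to improve on it. LTS slopes are consistent at every strictly unimodal density in our class, however skewed. If a bounded nonincreasing weight function takes two different positive values, there is a smooth unimodal density at which its slopes are inconsistent for every nondegenerate design with finite variance. The LWS location of that density is nevertheless unique.

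The closest earlier result is that of Fasano, Maronna, Sued and Yohai [2]. They prove Fisher consistency of M- and S-estimators of slopes at unimodal errors when $1-\rho$ is log-concave. Their proof, like Mizera's [8] for location, rests on Ibragimov's theorem [5], and one step of ours does too. Freedman and Diaconis [3] found inconsistent M-estimators of location, whose population criterion has several minimizers. The failure studied here is different, since the analogue of (1.3) itself breaks down.

For LWS, Víšek [11] proves consistency under an identification condition on the population normal equations. For LTS, Zuo [12, Theorem 2.4] states Fisher consistency under a zero mean condition on the trimmed errors. That condition makes the true parameter a stationary point, but Theorem 1(c) shows that it need not be a minimum. We know of no earlier necessary and sufficient condition on the weights.

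Section 2 introduces the population criterion and computes its two curvatures. Section 3 states the classification. Section 4 gives the size of the slope bias under contamination, and Section 5 optimizes the weights. The main proofs are collected in Section 6.

## 2. THE POPULATION CRITERION

We write $(X,Z)$ for a generic pair and assume the following everywhere.

**A1:** The function $w\ge0$ is right-continuous, has bounded variation, and $\int_0^1w>0$.

**A2:** The vector $X$ has a finite nonsingular covariance matrix. We call its law the *design*.

**A3:** The error $Z$ has finite variance and a density $f$. The set $\{f>0\}$ is $\mathbb R$ or an open half-line.

Put $W(u)=\int_0^uw$, and let $\bar\alpha=\sup\{u<1:w(u)>0\}$ be the *trimming point*. The value $w(1)$ plays no role, and $dw$ denotes the signed measure induced by $w$ on $(0,1)$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\varphi_\delta(x)=\varphi(x/\delta)/\delta$.

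For a random variable $U$ with values in $[-\infty,\infty]$, let $G(r)=\mathsf P(|U|\le r)$ and let $Q$ be the quantile function of $|U|$. Define

$$S(U)=\int_0^1w(u)Q(u)^2\,du=\int_0^\infty\big[W(1)-W(G(r))\big]\,2r\,dr. \tag{2.1}$$

Passing to quantile functions does not increase $L^2$ distances. Hence, for square integrable $U$ and $U'$,

$$\big|S(U)^{1/2}-S(U')^{1/2}\big|\le\|w\|_\infty^{1/2}\,\|U-U'\|_2. \tag{2.2}$$

Let $G_t$ and $Q_t$ correspond to $U=Z-t$, with $G_{\pm\infty}=0$. Set

$$s(t)=S(Z-t),\qquad s^*=\min_t s(t),\qquad M(t,b)=S(Z-t-X^Tb).$$

The minimum $s^*$ exists because, by (2.2), $s$ is continuous and tends to infinity at $\pm\infty$.

**Lemma 1.** (a) Suppose that $S(Z-N)>s^*$ for every $[-\infty,\infty]$-valued $N$ that is independent of $Z$ and is not almost surely a finite constant. Then $\hat\beta_n\to\beta_0$ a.s.

(b) If $\inf M<s^*$, then $\liminf|\hat\beta_n-\beta_0|>0$ a.s.

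*Proof of Lemma 1.* With $b=\beta-\beta_0$, the criterion $M_n(t,b)$ in (1.2) is (2.1) for the empirical law of the residuals and the weight $w_n(u)=w((\lceil nu\rceil-1)/n)$. We have $w_n\to w$ boundedly and almost everywhere. Empirical quantile functions converge in $L^2$, so a.s. $M_n\to M$ on a countable dense set. By continuity of $M$, this gives $\limsup\min M_n\le\inf M$.

Slabs form a Vapnik–Chervonenkis class. So, a.s., the empirical distribution functions of the absolute residuals converge uniformly in $(t,b,r)$. Fix a sample path with both properties, and put $b_n=\hat\beta_n-\beta_0$.

Suppose that along a subsequence $\hat t_n+X^Tb_n$ converges in law on $[-\infty,\infty]$ to $N$. The map $t\mapsto G_t(r)$ is continuous on $[-\infty,\infty]$. Therefore the empirical distribution functions at the estimator converge to $\mathsf EG_N(r)$. Fatou's lemma in (2.1) gives

$$S(Z-N)\le\inf M\le s^*. \tag{2.3}$$

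In case (a), every such $N$ is a finite constant. Thus $(X-X')^Tb_n\to0$ in probability for an independent copy $X'$, and A2 forces $b_n\to0$.

In case (b), a subsequence with $b_n\to0$ would yield a constant $N$, finite or infinite. Then $S(Z-N)\ge s^*>\inf M$, contradicting (2.3). □

For a density of bounded variation define

$$R(t)=-\int(z-t)\,w\big(G_t(|z-t|)\big)\,df(z). \tag{2.4}$$

At the centre of a symmetric density, this is the denominator of the influence function in [7]. In general it measures the curvature of $M$ in the direction of a centred regressor.

**Lemma 2.** Let $\int(1+|z|)\,|df|(z)<\infty$, and let $w$ be continuous at $G_t(|z-t|)$ for $|df|$-almost all $z$. If $V$ is independent of $Z$ with mean 0 and variance 1, then

$$S(Z-t-\sigma V)=s(t)+R(t)\sigma^2+o(\sigma^2)\qquad(\sigma\to0).$$

If moreover $t$ minimizes $s$ and $R(t)<0$, then $\liminf|\hat\beta_n-\beta_0|>0$ a.s. for every design.

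*Proof of Lemma 2.* Let $G^\sigma$ be the distribution function of $|Z-t-\sigma V|$. Put

$$\psi_\sigma(x)=x\int_0^1w\big((1-\lambda)G_t(|x|)+\lambda G^\sigma(|x|)\big)\,d\lambda,\qquad \rho_\sigma(x)=2\int_0^x\psi_\sigma,$$

and $h_\sigma(y)=\mathsf E\rho_\sigma(Z-t-y)$. The second form of (2.1), together with $\mathsf EV=0$, gives the exact identity

$$S(Z-t-\sigma V)-s(t)=\int_0^\infty(G_t-G^\sigma)\,d\rho_\sigma=\mathsf E\big[h_\sigma(\sigma V)-h_\sigma(0)-\sigma Vh_\sigma'(0)\big].$$

By Fubini's theorem, $h'_\sigma$ is absolutely continuous with derivative $-2\int\psi_\sigma(z-t-y)\,df(z)$. Since $|\psi_\sigma(x)|\le C|x|$ and $G^\sigma\to G_t$ uniformly, this derivative tends to $2R(t)$ as $(\sigma,y)\to0$. Hence the last bracket, divided by $\sigma^2$, tends to $R(t)V^2$.

The quotient is bounded by $CV^2$. For $|\sigma V|\le1$ this follows from the bound on $h_\sigma''$. Otherwise it follows from $h_\sigma(y)\le C(1+y^2)$ and $|h_\sigma'(0)|\le C$. Dominated convergence proves the expansion. For the last assertion, take for $V$ a standardized coordinate of $X$ and apply Lemma 1(b). □

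The curvature in the direction of the intercept is different.

**Lemma 3.** Let $f$ be positive and continuously differentiable on $\mathbb R$, with $\int|zf'(z)|\,dz<\infty$. Write $Q=Q_t(u)$ and $f_\pm=f(t\pm Q)$. Then

$$R(t)=W(1)+\int Q\,(f_++f_-)\,dw(u), \tag{2.5}$$

$$\tfrac12s''(t)=W(1)+\int Q\,\frac{4f_+f_-}{f_++f_-}\,dw(u). \tag{2.6}$$

*Proof of Lemma 3.* The assumptions imply $zf(z)\to0$ at $\pm\infty$, so both integrands are bounded, locally uniformly in $t$. Note that $W(1)=w(1-)-\int u\,dw$.

With $g(r)=f(t+r)+f(t-r)$ we have $R(t)=\int_0^\infty w(G_t)\,(G_t-rg)'\,dr$. Integration by parts gives (2.5).

Next let $T_t(u)=\int_{t-Q}^{t+Q}(z-t)^2f(z)\,dz$, so that $s(t)=w(1-)\mathsf E(Z-t)^2-\int T_t\,dw$. The interval $[t-Q,t+Q]$ has mass $u$ for every $t$, and therefore

$$f_+(1+\partial_tQ)=f_-(1-\partial_tQ)=\frac{2f_+f_-}{f_++f_-}.$$

It follows that

$$\tfrac12\partial_tT_t(u)=-\int_{t-Q}^{t+Q}(z-t)f(z)\,dz,\qquad \tfrac12\partial_t^2T_t(u)=u-Q\,\frac{4f_+f_-}{f_++f_-}, \tag{2.7}$$

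which proves (2.6). □

Formula (2.5) contains the arithmetic mean of $f_+$ and $f_-$, and (2.6) their harmonic mean. The two agree under symmetry. If $f_+$ is much larger than $f_-$ at ranks where $w$ decreases, a minimum of $s$ can be a saddle point of $M$.

## 3. CONSISTENCY OF THE SLOPES

We call $f$ *strictly unimodal* if there is a point $z_0$ in the closure of $\{f>0\}$ such that, within $\{f>0\}$, the density strictly increases to the left of $z_0$ and strictly decreases to the right. Gamma, lognormal and Pareto densities have this shape. We call $f$ *strictly log-concave* if $\log f$ is strictly concave on $\{f>0\}$.

We say that $w$ is *consistent at* $f$ if $\hat\beta_n\to\beta_0$ a.s. for every $p\ge1$ and every design. We say that $w$ *fails at* $f$ if $\liminf|\hat\beta_n-\beta_0|>0$ a.s. for every $p\ge1$ and every design.

**Theorem 1.** Assume A1–A3.

(a) Every $w$ is consistent at every strictly log-concave density and at every symmetric strictly unimodal density.

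(b) If $w$ is nondecreasing on $(0,\bar\alpha)$, it is consistent at every strictly unimodal density. Otherwise it fails at some positive, infinitely differentiable, strictly unimodal density.

(c) If $w$ is nondecreasing on $(0,1)$, it is consistent at every density satisfying A3. Otherwise there are mixtures $(1-\varepsilon)N(0,1)+\varepsilon N(\zeta,\delta^2)$, with $\varepsilon$ arbitrarily small, at which it fails.

The counterexamples in (b) and (c) can be chosen so that $s$ has a unique minimizer $t^*$, with $s''(t^*)>0$.

The symmetric case of (a) is the classical one and is included because Section 4 needs it. Scores that increase and are then cut to zero, as in (b), were used by Hössjer [4] with absolute residuals.

**Corollary 1.** Under A1–A3, a nonincreasing $w$ is consistent at all strictly unimodal densities if and only if $w(u)=c\,I\{u<\bar\alpha\}$ on $[0,1)$ for some $c>0$.

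The corollary excludes linearly decreasing weights and all continuous smoothings of the LTS cut-off. It also excludes the bounded versions $\min\{w_1,K\}$ of the most B-robust weight $w_1$ of [7], unless $K$ is so small that they reduce to LTS.

Failure also occurs at standard distributions.

**Proposition 1.** Let $f(z)=az^{-a-1}I\{z>1\}$ with $a>2$. Some weight function

$$w(u)=\lambda_1I\{u<\alpha_1\}+\lambda_2I\{u<\alpha_2\},\qquad \lambda_1,\lambda_2>0,\quad 0<\alpha_1<\alpha_2<1,$$

fails at $f$.

For any $\theta>0$, the function $f^{-\theta}$ is strictly convex on $(1,\infty)$ once $a$ is large. So log-concavity in Theorem 1(a) cannot be relaxed to convexity of any fixed negative power of the density.

## 4. SLOPE BIAS UNDER CONTAMINATED ERRORS

Theorem 1(c) applies to every weight function with $\bar\alpha<1$. We now measure the resulting bias under one more assumption.

**A4:** We have $X\sim N(0,I_p)$ and $\bar\alpha<1$. The central error law $F^\circ$ has finite variance and a positive, even, strictly unimodal density $f^\circ$ with a bounded continuous derivative.

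Let $G^\circ$, $Q^\circ$ and $R^\circ$ be $G_t$, $Q_t$ and $R(t)$ for $f^\circ$ at $t=0$. Note that $R^\circ>0$. Let $Z$ have the law $(1-\varepsilon)F^\circ+\varepsilon H$, still independently of $X$. Define

$$B(\varepsilon)=\sup_H\ \sup\{|b|:(t,b)\text{ minimizes }M\},$$

where $H$ ranges over all laws with a density and finite variance.

For a Gaussian design, (2.3) shows that a.s. the estimator is bounded and all limit points of $(\hat t_n,\hat\beta_n-\beta_0)$ minimize $M$. Thus $B(\varepsilon)$ bounds the asymptotic slope error. The lower bounds below are proved for all minimizers at suitable $H$, so they apply to the estimator as well.

**Theorem 2.** Assume A1 and A4, and let $\varepsilon\to0$.

(a) Let $w$ be continuous and nonincreasing, and continuously differentiable on $[0,\bar\alpha]$. Then

$$\frac{B(\varepsilon)}{\varepsilon^2}\to C(w):=\frac{\Lambda}{2\sqrt\pi\,R^\circ},\qquad\text{where }\Lambda=\max_{0\le u\le\bar\alpha}Q^\circ(u)|w'(u)|. \tag{4.1}$$

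(b) Let $w(u)=I\{u<\bar\alpha\}$. Put $q=Q^\circ(\bar\alpha)$ and $D=2qf^\circ(q)$, so that $R^\circ=\bar\alpha-D$. Put also

$$\gamma=\frac{q}{\sqrt{2\pi}\,R^\circ},\qquad \kappa=1-\frac{R^\circ}{D}<1.$$

If $\kappa<2/\pi$, then $B(\varepsilon)/\varepsilon\to\gamma$. Otherwise

$$\gamma\sqrt{1-\kappa^2}\le\liminf\frac{B(\varepsilon)}\varepsilon\le\limsup\frac{B(\varepsilon)}\varepsilon\le\gamma.$$

For standard normal $F^\circ$, the condition $\kappa<2/\pi$ holds whenever $\bar\alpha\ge0.66$, and $\bar\alpha=0.75$ gives $\gamma\approx1.66$. For $\kappa\ge2/\pi$ we have determined the order but not the constant.

The influence function does not reveal either bias. Its slope component is linear in the regressor, so it averages to zero under this kind of contamination.

## 5. OPTIMAL WEIGHTS

Theorems 1 and 2 lead to two optimization problems, both for a fixed $\bar\alpha<1$ and a central law as in A4.

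First require consistency at all strictly unimodal densities, so that $w$ is nondecreasing on $(0,\bar\alpha)$. The gross error sensitivity used in [7] is then

$$\sup_z\frac{|z|\,w(G^\circ(|z|))}{R^\circ}=\frac{Q^\circ(\bar\alpha)\,w(\bar\alpha-)}{R^\circ}.$$

For a given $w(\bar\alpha-)$, formula (2.4) shows that $R^\circ$ is largest when $w$ is constant on $(0,\bar\alpha)$. So LTS is the most B-robust member of this class.

Alternatively, one can ask for a small slope bias near the central law, and minimize $C(w)$.

**Corollary 2.** Under A4, the infimum of $C(w)$ over the weights of Theorem 2(a) with trimming point $\bar\alpha$ is $1/(2\sqrt\pi A)$, where

$$A=\int_0^{\bar\alpha}\Big[\frac{u}{Q^\circ(u)}-2f^\circ(Q^\circ(u))\Big]du.$$

It is approached, as $K\to\infty$, by the weights

$$w^{(K)}(u)=I\{u<\bar\alpha\}\int_u^{\bar\alpha}\min\Big\{\frac1{Q^\circ(v)},K\Big\}\,dv. \tag{5.1}$$

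*Proof of Corollary 2.* By (2.5),

$$R^\circ=\int_0^{\bar\alpha}\big[u-2Q^\circ f^\circ(Q^\circ)\big]\,|w'(u)|\,du,$$

and the bracket is positive by strict unimodality. Hence $R^\circ\le\Lambda A$. For (5.1) we have $\Lambda\le1$, and $R^\circ\to A$ by monotone convergence. □

The integrand in (5.1) is the truncated most B-robust weight of [7], so the solution of the new problem is the integral of the solution of the old one. For standard normal errors and $\bar\alpha=0.75$, the infimum is about $4.7$. By Corollary 1, the reduction from order $\varepsilon$ to order $\varepsilon^2$ costs consistency at some unimodal densities.

## 6. PROOFS

We begin with the consistency statements of Theorem 1. We then construct the counterexamples, and finally prove Theorem 2.

*Proof of Theorem 1 – consistency.* Take $N$ as in Lemma 1(a). Put $U=Z-N$ and $G(r)=\mathsf EG_N(r)$. The function $G$ is continuous, with $G(0)=0$. We may assume $S(U)<\infty$, which implies $G(\infty)\ge\bar\alpha$. We must find $t$ with $s(t)<S(U)$. After a reflection, we may assume that $\{f>0\}=(a,\infty)$ with $a\ge-\infty$.

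*Part (a).* It suffices to find $t$ such that $G_t(r)>G(r)$ for all $r>0$. Indeed, $w$ is positive on some open interval, and $W(G_t(r))>W(G(r))$ whenever $G_t(r)$ lies in that interval.

In the symmetric case $z_0$ is the only maximizer of $t\mapsto G_t(r)$, for each $r>0$. Therefore

$$S(Z-N)>s(z_0)\quad\text{unless }N=z_0\text{ a.s.} \tag{6.1}$$

In the log-concave case we use a strict form of the dispersive property of log-concave laws (Lewis and Thompson [6]). Let $F$ be the distribution function of $Z$, with $F^{-1}(0)=a$ and $F^{-1}(1)=\infty$. The function $u\mapsto G_{F^{-1}(u)}(r)$ is continuous on $[0,1]$. Except at one point at most, its derivative on $(0,1)$ is

$$\frac{f(t+r)}{f(t)}-\frac{f(t-r)}{f(t)},\qquad t=F^{-1}(u).$$

The first ratio strictly decreases and the second is nondecreasing, so the function is strictly concave. Moreover, $G_x(r)<G_a(r)$ for $x<a$.

Take $t=F^{-1}(\mathsf EF(N))$, which is finite because $S(U)<\infty$. Jensen's inequality gives

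$$G(r)\le\mathsf EG_{\max(N,a)}(r)\le G_t(r).$$

At least one of these inequalities is strict, because $N$ is not constant.

*A reduction for parts (b) and (c).* Let $w$ be nondecreasing on $(0,\bar\alpha)$. Put $v(r)=w(G(r))$ if $G(r)<\bar\alpha$, and $v(r)=w(\bar\alpha-)$ otherwise. Then $v$ is bounded, nondecreasing and eventually positive. Hence

$$\rho(x)=\int_0^{|x|}2r\,v(r)\,dr$$

is even, convex and unbounded, and it is strictly convex outside a bounded interval.

For a variable $U'$ whose absolute value has distribution function $G'$, set

$$\widetilde S(U')=\int_0^\infty(\bar\alpha-G'(r))_+\,d\rho(r).$$

The function $W$ is convex on $[0,\bar\alpha]$ and constant afterwards. The number $v(r)$ is a subgradient of its restriction to $[0,\bar\alpha]$ at $\min\{G(r),\bar\alpha\}$. Integrating the subgradient inequality gives $\widetilde S(U)\le S(U)<\infty$ and

$$s(t)-S(U)\le\widetilde S(Z-t)-\widetilde S(U). \tag{6.2}$$

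Also $\widetilde S(U)>0$, because $G$ passes continuously through levels below $\bar\alpha$ at which $w>0$. It remains to make the right side of (6.2) negative.

*The case $\bar\alpha=1$.* Here $N$ is finite a.s. and $\widetilde S(U')=\mathsf E\rho(U')$. Since $Z$ has unbounded support, $t\mapsto\mathsf E\rho(Z-t)$ is strictly convex. It also tends to infinity at $\pm\infty$. Its unique minimizer satisfies $\mathsf E\rho(Z-t)<\mathsf E\rho(Z-N)$. This proves the first statement of (c), and that of (b) for $\bar\alpha=1$.

*The case $\bar\alpha<1$, with $f$ strictly unimodal.* Let $r_0$ be the largest zero of $\rho$. For $q>r_0$ put

$$K=(\rho(q)-\rho)_+,\qquad h_q(t)=\mathsf EK(Z-t)=\int_0^qG_t(r)\,d\rho(r).$$

We claim that $h_q$ has a unique maximizer $t(q)$. This is a version of Ibragimov's theorem, and we prove the strict form that we need.

The function $h_q$ is continuously differentiable and vanishes at $\pm\infty$. Every maximizer satisfies $|t-z_0|<q$. Otherwise

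$$h_q'(t)=\int_0^q[f(t+r)-f(t-r)]\,d\rho(r)$$

would be nonzero, by strict unimodality and $h_q(t)>0$.

Suppose that $t_1<t_2$ are maximizers, and let

$$\Delta(z)=\frac{K(z-t_2)}{K(z_0-t_2)}-\frac{K(z-t_1)}{K(z_0-t_1)}.$$

Since $K$ is log-concave, $\Delta\le0$ to the left of $z_0$ and $\Delta\ge0$ to the right. Moreover, $\Delta>0$ on $(t_1+q,t_2+q)$, where $f$ strictly decreases. Let $a_y\le z_0\le b_y$ be the endpoints of the interval $\{f>y\}$. From $h_q'(t_1)=h_q'(t_2)=0$ we obtain

$$0=\int\Delta'f=\int_0^{\sup f}\big[\Delta(b_y)-\Delta(a_y)\big]\,dy>0.$$

This contradiction proves the claim.

By uniqueness and the bound $|t(q)-z_0|<q$, the function $t(q)$ is continuous. So is $m(q)=G_{t(q)}(q)$. Furthermore,

$$m(q)\ge\frac{h_q(t(q))}{\rho(q)}\ge\frac{h_q(0)}{\rho(q)}\to1\qquad(q\to\infty).$$

If $m(q)=\bar\alpha$ for some $q$, then

$$\widetilde S(U)\ge\bar\alpha\rho(q)-\mathsf Eh_q(N)>\bar\alpha\rho(q)-h_q(t(q))=\widetilde S(Z-t(q)).$$

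Otherwise $m(q)>\bar\alpha$ for all $q>r_0$. Then $\widetilde S(Z-t(q))\le\bar\alpha\rho(q)$, which is smaller than $\widetilde S(U)$ for $q$ near $r_0$. In both cases (6.2) completes the proof. □

Call $u_0\in(0,1)$ a *point of decrease* of $w$ in either of two cases:

- $w$ jumps down at $u_0$;
- $w$ is continuous at $u_0$ and is not nondecreasing on any neighbourhood of $u_0$.

Every open interval on which $w$ is not nondecreasing contains such a point. Indeed, if the negative part of $dw$ has no atom there, then its support there is uncountable and contains a continuity point of $w$.

**Lemma 4.** Let $u_0$ be a point of decrease of $w$. Let $f^\circ$ be a positive, even, infinitely differentiable density with finite variance, nonincreasing on $(0,\infty)$. Define $G^\circ$, $Q^\circ$, $R^\circ$ as in Section 4, suppose that $R^\circ>0$, and put $q=Q^\circ(u_0)$. For every $\eta>0$ there are $\varepsilon\in(0,\eta]$, $\delta>0$ and $\zeta\in[q-\eta,q+\eta]$ such that, for

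$$f(z)=(1-\varepsilon)f^\circ(z)+\varepsilon\varphi_\delta(z-\zeta), \tag{6.3}$$

the function $s$ has a unique minimizer $t^*$, and $s''(t^*)>0>R(t^*)$.

*Proof of Lemma 4.* Put $J=w(u_0-)-w(u_0)\ge0$ and $c=f^\circ(q)$.

*Step 1: convexity near zero.* Consider all parameters with $\varepsilon\le\eta$, $|t|\le\eta$, $|\zeta-q|\le\eta$ and $\delta\le1$, and let $\eta\to0$. All limits in this step are uniform in these parameters.

For each $u$ we have $Q_t(u)\to Q^\circ(u)$. Since $\varphi_\delta(x)\le1/|x|$, the product $Qf_-$ in Lemma 3 is uniformly bounded, and $f_-\to f^\circ(Q^\circ(u))$. For $u\ne u_0$, $f_+$ has the same limit. At $u_0$ we have $f_+=c+y+o(1)$, where

$$y=\varepsilon\varphi_\delta\big(t+Q_t(u_0)-\zeta\big).$$

The integrand in (2.6) is at most $4Qf_-$. Dominated convergence therefore gives

$$\tfrac12s''(t)=R^\circ-Jq\,\frac{2cy}{2c+y}+o(1). \tag{6.4}$$

If $J=0$, this is positive for small $\eta$, whatever $\delta\le1$ is.

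If $J>0$, choose $k$ such that

$$\frac{2ck}{2c+k}<\frac{R^\circ}{Jq}<k,$$

and from now on take $\delta=\varepsilon\varphi(0)/k$. Then $y\le k$, so (6.4) is again positive for small $\eta$. Now $Qf_+$ is uniformly bounded too, and (2.5) gives

$$R(t)=R^\circ-Jqy+o(1). \tag{6.5}$$

Fix $\eta<q/4$ so small that $s''>0$ on $[-\eta,\eta]$. When $J>0$, require also that $R(t)<0$ whenever $y=k$.

*Step 2: the rank of the added component.* Let $s^\circ$ be the function $s$ for $f^\circ$. Moving the centre of $[-r,r]$ to $t\neq0$ lowers its $f^\circ$-mass by

$$\int_0^{|t|}\big[f^\circ(r-x)-f^\circ(r+x)\big]\,dx\ge0,$$

with strict inequality if $(f^\circ)'(r)<0$. Since $R^\circ>0$, there is a set of such $r$, of positive measure, for which $w$ is positive and continuous at $G^\circ(r)$. So zero is the only minimizer of $s^\circ$.

By (2.2), $\sup_t|s(t)^{1/2}-s^\circ(t)^{1/2}|=O(\sqrt\varepsilon)$. Hence all minimizers of $s$ tend to zero as $\varepsilon\to0$, uniformly in $\zeta$ and $\delta$. By Step 1, for small $\varepsilon$ the minimizer $t^*$ is unique and $s''(t^*)>0$. Uniqueness implies that $t^*$ is continuous in $\zeta$.

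The rank $u(\zeta)=G_{t^*}(\zeta-t^*)$ is therefore continuous in $\zeta$, and it tends uniformly to $G^\circ(\zeta)$ as $\varepsilon\to0$. So there is an open interval $I\ni u_0$, with closure in $(0,1)$, that lies in the range of $u(\cdot)$ for all small $\varepsilon$ and all permitted $\delta$.

If $J>0$, choose $\zeta$ with $u(\zeta)=u_0$. Then $y=k$ at $t=t^*$, and so $R(t^*)<0$.

*Step 3: the case $J=0$.* Let $\chi(x)=\varphi(\Phi^{-1}(x+\frac12))$ for $|x|<\frac12$, and $\chi(x)=0$ otherwise. There are arbitrarily small $\varepsilon$, with corresponding $v\in I$, such that

$$\int\chi\Big(\frac{u-v}{\varepsilon}\Big)\,dw(u)<0. \tag{6.6}$$

Otherwise all sufficiently fine mollifications of $dw$ would be nonnegative on $I$. Then $dw\ge0$ on $I$, contrary to the choice of $u_0$.

Fix such $\varepsilon$ and $v$. For each $\delta\le1$ choose $\zeta$ with $u(\zeta)=v$, and let $\delta\to0$. For every real $x$,

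$$G_{t^*}(\zeta-t^*+\delta x)\to v+\varepsilon\big(\Phi(x)-\tfrac12\big).$$

Put $x_\delta(u)=(t^*+Q_{t^*}(u)-\zeta)/\delta$. Inverting the last limit gives $\varphi(x_\delta(u))\to\chi((u-v)/\varepsilon)$ for every $u$. Moreover, uniformly in $u$,

$$\delta\,Q\,(f_++f_-)=\varepsilon(\zeta-t^*)\,\varphi(x_\delta(u))+O(\delta).$$

Since $\zeta-t^*\ge q/2$, formulas (2.5) and (6.6) give $\limsup\delta R(t^*)<0$. So $R(t^*)<0$ for small $\delta$. □

*Proof of Theorem 1 – failure.* For (c), apply Lemma 4 with $f^\circ=\varphi$, and then Lemma 2. The continuity hypothesis of Lemma 2 holds because $df$ has no atoms, $G_t$ strictly increases, and $w$ has only countably many discontinuities.

For (b), choose a point of decrease $u_0<\bar\alpha$ and a number $u_1\in(u_0,\bar\alpha)$. Take a positive, even, infinitely differentiable density $f^\circ$ with finite variance that equals $u_1/2$ on $[-1,1]$ and has a negative derivative on $(1,\infty)$. Then $q=u_0/u_1<1$. Also $R^\circ>0$, because $w$ is positive on a subinterval of $(u_1,\bar\alpha)$.

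Apply Lemma 4 with $\eta<\min\{q,1-q\}$. The point $\zeta$ lies in the flat part of $f^\circ$. Hence the density (6.3) has a positive derivative to the left of $\zeta$ and a negative one to the right. It is therefore strictly unimodal, and Lemma 2 shows that $w$ fails at it. □

*Proof of Proposition 1.* We first show that $s$ is convex for every $w$. Fix $u\in(0,1)$, and write $x=t-Q_t(u)$ and $y=t+Q_t(u)$. Then $y^{-a}=\max(x,1)^{-a}-u$. Thus $dy/dx$ equals $0$ for $x<1$ and $(1-ux^a)^{-(a+1)/a}$ for $x>1$, so it is nondecreasing. Since $t$ increases with $x$, the derivative

$$\partial_tQ_t(u)=\frac{dy/dx-1}{dy/dx+1}$$

is nondecreasing in $t$. Hence $Q_t(u)$, its square and $s$ are convex.

Let $\mu=a/(a-1)$ be the mean of $Z$. Since $1/(\mu-1)=a-1$, we can fix $t\in(1,\mu)$ such that $1/(\mu-t)<(a+2)/t$. For $q_1<t-1<q_2$ put

$$\alpha_j=G_t(q_j),\qquad m_j=\int_{t-q_j}^{t+q_j}(z-t)f(z)\,dz,\qquad\lambda_j=1/|m_j|.$$

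As $q_1\to0$ and $q_2\to\infty$, we have $m_1\sim\frac23q_1^3f'(t)<0$ and $m_2\to\mu-t>0$.

The first formula in (2.7) needs only continuity of $f$ near the endpoints and $f_++f_->0$. It gives $s'(t)=-2(\lambda_1m_1+\lambda_2m_2)=0$, so $t$ minimizes $s$. Integration by parts in (2.4) gives

$$R(t)=\sum_{j=1}^2\lambda_j\big[\alpha_j-q_jf(t+q_j)-q_jf(t-q_j)\big].$$

The first bracket is asymptotic to $-\frac23q_1^3f''(t)$, and the second tends to 1. Therefore

$$R(t)\to-\frac{f''(t)}{|f'(t)|}+\frac1{\mu-t}=-\frac{a+2}t+\frac1{\mu-t}<0.$$

The only atom of $df$ is at $1$, and $t-1\notin\{q_1,q_2\}$. So Lemma 2 applies. □

*Proof of Theorem 2.* Write $X^Tb=\sigma V$ with $\sigma=|b|$ and $V\sim N(0,1)$, and regard $M$ as a function of $(t,\sigma)$. It is continuous and tends to infinity at infinity, so minimizers exist.

The minimizers tend to $(0,0)$ as $\varepsilon\to0$, uniformly in $H$. To see this, let $Z^\circ\sim F^\circ$, and let $N$ be a limit in law of $t+\sigma V$ along a sequence of minimizers. Contamination changes distribution functions by at most $\varepsilon$. Since $\bar\alpha<1$, this gives $M(0,0)\to S(Z^\circ)$. Fatou's lemma then gives $S(Z^\circ-N)\le S(Z^\circ)$, and $N=0$ by (6.1).

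Below, $o(1)$ refers to $(\varepsilon,t,\sigma)\to0$ and is uniform in $H$. Let $G$, $g$ and $Q$ be the distribution function, density and quantile function of $|Z-t-\sigma V|$. Write $g=(1-\varepsilon)g_1+\varepsilon g_2$, where $g_1$ comes from $F^\circ$ and $g_2$ from $H$. Then $G\to G^\circ$ and $g_1\to2f^\circ$ uniformly, and $Q\to Q^\circ$ uniformly on $[0,\bar\alpha]$. For $\sigma>0$ and $Z_H\sim H$,

$$g_2(r)\le\mathsf E\varphi_\sigma\big(r-|Z_H-t|\big)+\varphi_\sigma(r). \tag{6.7}$$

The heat equation gives $\partial_\sigma G=\sigma g'$. Differentiate (2.1), whose integrand vanishes for large $r$, and apply (2.5) to the density of $Z-\sigma V$. This yields

$$\frac1{2\sigma}\,\partial_\sigma M=W(1)+\int Q\,g(Q)\,dw. \tag{6.8}$$

The right side vanishes at every minimizer with $\sigma>0$.

*Part (a).* Put $\lambda(r)=r|w'(G(r))|$. This function has uniformly bounded support, and $\lambda(r)\le\min\{Cr,\Lambda+o(1)\}$. The right side of (6.8) is

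$$W(1)-\int\lambda g^2=R^\circ+o(1)-\varepsilon^2\int\lambda g_2^2, \tag{6.9}$$

because the cross term is $O(\varepsilon)$.

We have $\int\varphi_\sigma^2=1/(2\sqrt\pi\sigma)$ and $\int_0^\infty r\varphi_\sigma(r)^2\,dr=1/(4\pi)$. Minkowski's inequality applied to (6.7) therefore gives

$$\int\lambda g_2^2\le\frac{\Lambda+o(1)}{2\sqrt\pi\,\sigma}.$$

Hence every minimizer satisfies $\sigma\le(C(w)+o(1))\varepsilon^2$.

For the lower bound, fix $z\in(0,Q^\circ(\bar\alpha))$ with $\lambda_0:=z|w'(G^\circ(z))|>0$, and take $H=N(z,\varepsilon^6)$. Then (6.9) equals

$$R^\circ+o(1)-\frac{\varepsilon^2(\lambda_0+o(1))}{2\sqrt\pi\,(\sigma^2+\varepsilon^6)^{1/2}}.$$

For small $\varepsilon$ this is negative when $0<\sigma\le\varepsilon^3$. So every minimizer has $\sigma>0$ and makes the expression vanish. It follows that $\sigma/\varepsilon^2\to\lambda_0/(2\sqrt\pi R^\circ)$. Since $\lambda_0$ can be arbitrarily close to $\Lambda$, (4.1) follows.

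*Part (b), upper bound.* At a minimizer with $\sigma>0$, (6.8) says that $\bar\alpha=Q(\bar\alpha)\,g(Q(\bar\alpha))$. By (6.7),

$$R^\circ+o(1)\le\varepsilon\,(q+o(1))\,\varphi(0)/\sigma.$$

Thus $\sigma\le(\gamma+o(1))\varepsilon$.

*Part (b), lower bounds.* We use the standard representation

$$M(t,\sigma)=\max_{x\ge0}L(t,\sigma,x),$$

where

$$L(t,\sigma,x)=\int_0^x(\bar\alpha-G(r))\,2r\,dr=\bar\alpha x^2-\mathsf E\big(x^2-(Z-t-\sigma V)^2\big)_+.$$

The maximum is attained at $x=Q(\bar\alpha)=q+O(\varepsilon+|t|+\sigma)$.

Split $L=(1-\varepsilon)L_1+\varepsilon L_2$ in the same way as $g$. For bounded $x$, the function $L_2$ is Lipschitz, uniformly in $H$. Taylor expansion gives

$$L_1(t,\sigma,x)=L_1(0,0,q)+R^\circ(t^2+\sigma^2)-D(x-q)^2+o\big(t^2+\sigma^2+(x-q)^2\big). \tag{6.10}$$

At a minimizer,

$$L(t,\sigma,q)\le M(t,\sigma)\le M(0,0)\le L(0,0,q)+O(\varepsilon^2).$$

Together with (6.10), this shows that $|t|+\sigma=O(\varepsilon)$.

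Put $\tau_0=q/(2R^\circ)$ and $y_0=q(2\bar\alpha-1)/(2D)$. For a fixed $d\in(0,\gamma)$ take

$$H=N\big(q+\varepsilon(\tau_0+y_0),\ \varepsilon^2d^2\big).$$

Substitute $t=\varepsilon(\tau_0+\tau)$, $x=q+\varepsilon(y_0+y)$ and $\sigma^2=\varepsilon^2(\nu^2-d^2)$, where $\nu\ge d$. Locally uniformly in $(\tau,y,\nu)$,

$$L_2=\bar\alpha q^2+2q\varepsilon\big[\bar\alpha(y_0+y)-\mathsf E(y+\tau+\nu V)_+\big]+O(\varepsilon^2).$$

Combine this with (6.10) and the identity $2\xi_+=\xi+|\xi|$. The terms linear in $\tau$ and $y$ cancel. After subtraction of a constant depending on $\varepsilon$, the function $M/\varepsilon^2$ therefore converges locally uniformly to

$$\ell(\tau,\nu)=\max_y\big\{R^\circ(\tau^2+\nu^2)-Dy^2-q\,\mathsf E|y+\tau+\nu V|\big\}.$$

The rescaled minimizers are bounded, so their limit points minimize $\ell$ on $\{\nu\ge d\}$. Note that

$$\ell(0,\nu)=R^\circ(\nu-\gamma)^2-R^\circ\gamma^2. \tag{6.11}$$

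Suppose first that $\kappa<2/\pi$. At the maximizing $y$, put $a=(y+\tau)/\nu$ and $m=2\Phi(a)-1$. Then $2Dy=-qm$ and $\mathsf E|y+\tau+\nu V|=m(y+\tau)+2\nu\varphi(a)$. Completing squares gives

$$\ell(\tau,\nu)=R^\circ\Big(\tau-\frac{qm}{2R^\circ}\Big)^2+R^\circ\Big(\nu-\frac{q\varphi(a)}{R^\circ}\Big)^2-\frac{q^2}{4R^\circ}\Big(\kappa m^2+\frac2\pi e^{-a^2}\Big).$$

Comparing the Gaussian measure of a centred square with that of its circumscribed disc shows that $m^2\le1-e^{-a^2}$. So the last bracket is at most $2/\pi$, with equality only at $a=0$. Thus $\ell\ge-R^\circ\gamma^2$, and by (6.11) the only minimizer is $(0,\gamma)$. Consequently $\sigma/\varepsilon\to(\gamma^2-d^2)^{1/2}$ for all minimizers of $M$. Letting $d\to0$ and using the upper bound gives $B(\varepsilon)/\varepsilon\to\gamma$.

Suppose now that $\kappa\ge2/\pi$, and take $d=\kappa\gamma$. The second derivative of $\xi\mapsto\mathsf E|\xi+\nu V|$ is at most $2\varphi(0)/\nu$. With $k=q\varphi(0)/\nu=R^\circ\gamma/\nu$, this gives

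$$\ell(\tau,\nu)\ge\ell(0,\nu)+R^\circ\tau^2-\min_y\big\{Dy^2+k(y+\tau)^2\big\}=\ell(0,\nu)+\Big(R^\circ-\frac{kD}{k+D}\Big)\tau^2.$$

For $\nu\ge\kappa\gamma$ we have $1/k+1/D\ge1/R^\circ$, so the last coefficient is nonnegative. By (6.11), every minimizer of $\ell$ on $\{\nu\ge d\}$ has $\nu=\gamma$. Hence $\sigma/\varepsilon\to\gamma\sqrt{1-\kappa^2}$. □
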